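# SHARP STEP SIZE CONDITIONS FOR SEQUENTIAL SPLITTING ALGORITHMS FOR CONCAVE–CONVEX EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential splitting, with a strongly convex Bregman function and nonsummable steps $\lambda_k$, for solvable equilibrium problems. The bifunction is concave and upper semicontinuous in its first argument, and is a sum of $\tau$-Hölder continuous bifunctions that are convex in the second. The known step size condition is $\sum\lambda_k^{2/(2-\tau)}<\infty$. For nonincreasing steps on a set with nonempty relative interior, and so on every finite-dimensional feasible set, we weaken it to $\sum\lambda_k^{1+\tau}<\infty$. Then all weak cluster points of the averages are solutions, and the averages converge weakly if the Bregman function is quadratic. For vanishing steps, the new condition is necessary for convergence on this whole class, while the old one is necessary on general sets. If the Bregman distance from the starting point is bounded on a set with nonempty relative interior, the gap estimate improves from $O(N^{-\tau/2})$ to $O(N^{-\tau/(1+\tau)})$. For nonquadratic Bregman functions the averages can diverge, contrary to a published theorem. We show that a suitable vanishing anchor term gives strong convergence of the iterates themselves.

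**Keywords.** Bregman distance; Equilibrium problems; Ergodic convergence; Modulus of continuity; Splitting algorithm; Step sizes.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathscr H$. Given $f:C\times C\to\mathbb R$, we consider the equilibrium problem

$$\text{find } \bar x\in C \text{ such that } f(\bar x,y)\ge0,\quad\forall y\in C,\tag{1.1}$$

and write $S$ for its solution set. This model covers convex minimization, variational inequalities and Nash equilibria; see [2].

When $f=f_1+f_2$, it is often cheaper to treat the components one at a time. Splitting methods were developed for monotone problems in [3] and for strongly pseudomonotone problems in [4, 5]. Hai and Vinh [6] introduced the scheme

$$\begin{cases} y^k=\operatorname*{argmin}_{y\in C}\{\lambda_kf_1(x^k,y)+\frac12\|y-x^k\|^2\},\\ x^{k+1}=\operatorname*{argmin}_{y\in C}\{\lambda_kf_2(y^k,y)+\frac12\|y-y^k\|^2\},\end{cases}\tag{1.2}$$

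whose output $z^k$ is the average of the points $x^n$, $n\le k$, with weights $\lambda_n$. In their setting, $f$ is pseudomonotone, $f(\cdot,y)$ is concave and weakly upper semicontinuous, each $f_i(x,\cdot)$ is convex and lower semicontinuous, and $S\ne\emptyset$. If the components are Hölder continuous with smaller exponent $\tau$, they obtain weak convergence of $\{z^k\}$ under

$$\sum_k\lambda_k=\infty,\qquad\sum_k\lambda_k^{\frac2{2-\tau}}<\infty.\tag{1.3}$$

Muu, Duc and Le [7] (see also [8]) avoid Hölder continuity for monotone bifunctions by changing the second subproblem and normalizing the steps. They need subgradients of $f_i(x,\cdot)$ at $x$ that stay bounded on bounded sets. This excludes even $f(x,y)=\sqrt x-\sqrt y$ on $[0,1]$.

Ansari, Raju and Babu [1] replaced the squared norm in (1.2) by a Bregman distance. Their main result [1, Theorem 3.1] asserts weak convergence of $\{z^k\}$, again under (1.3), when the Bregman function is $\beta$-strongly convex with a weakly continuous, $L$-Lipschitz gradient. The last step of their proof takes $\beta\ge2L$, although $\beta\le L$ whenever $C$ has two points. Example 4.1 below shows that the assertion itself can fail for a nonquadratic Bregman function.

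In this paper, we find the exact step size condition for this method and correct the Bregman statement. We allow any finite number of components and any concave modulus of continuity. We require neither Lipschitz nor weak continuity of the gradient of the Bregman function. In the Hölder case, under Assumptions 2.1 and 3.1 and with $\sum\lambda_k=\infty$, the results are as follows.

1. If $C$ has nonempty relative interior and the steps are nonincreasing, the second condition in (1.3) can be replaced by $\sum\lambda_k^{1+\tau}<\infty$. All weak cluster points of $\{z^k\}$ are then solutions. The whole sequence converges weakly if the Bregman function is quadratic or the solution is unique (Theorem 3.1). For $\lambda_k=(k+1)^{-a}$, the range $1-\frac\tau2<a\le1$ becomes $\frac1{1+\tau}<a\le1$, which is larger for every $\tau<1$.

2. Both exponents are exact for (1.2). Every vanishing step sequence that violates the new condition fails on a problem in $\mathbb R^2$. Every one that violates (1.3) fails on a problem in a Hilbert space (Theorem 4.1).

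3. If $C$ has nonempty relative interior and the Bregman distance from $x^0$ is bounded on $C$, then $N$ iterations with a suitable step give a gap $O(N^{-\tau/(1+\tau)})$. The estimate in [1] gives $O(N^{-\tau/2})$ at best. No nonincreasing steps give (1.2) a better worst-case order than ours (Corollary 3.1 and Proposition 4.1).

4. With a vanishing anchor term, the iterates converge strongly to the Bregman projection of $x^0$ onto $S$. This holds for every Bregman function satisfying Assumption 2.1, under either step size condition (Theorem 3.2).

The improvement comes from estimating the displacements together. A single displacement can be of order $\lambda_k^{1/(2-\tau)}$, but a ball inside $C$ forces them to be of order $\lambda_k$ on average. Testing against an interior ball is a classical way to bound the variation of trajectories of monotone evolution equations [9, Chapter III], and we adapt it to splitting errors. The uniqueness argument for the weak limit follows Passty [10]. Anchoring and iterative regularization go back to Halpern [11] and Bruck [12]. Theorem 3.2 is a Bregman splitting counterpart of the continuous-time theorem of Cominetti, Peypouquet and Sorin [13]; see [14] for regularized mirror descent in convex minimization.

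Section 2 collects the tools. Section 3 contains the algorithm and the convergence theorems, and Section 4 gives the examples that show their limits.

## 2. Preliminaries

### 2.1. Basic definitions and results

We say that $C$ has *nonempty relative interior* if there are $c\in C$ and $r>0$ such that

$$c+v\in C\quad\text{for all } v\in\operatorname{span}(C-C)\text{ with }\|v\|\le r.\tag{2.1}$$

Every nonempty finite-dimensional convex set has this property.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is subadditive and $\omega(t)/t$ is nonincreasing. Hence

$$\omega(t)\le\omega(s)\max\{1,t/s\},\quad\forall t\ge0,\ s>0.\tag{2.2}$$

The map $t\mapsto t^2/\omega(t)$ is an increasing homeomorphism of $(0,\infty)$. We denote its inverse by $\rho$, so that

$$\rho(\lambda)^2=\lambda\,\omega(\rho(\lambda)).$$

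For $\omega(t)=t^\tau$, we have $\rho(\lambda)=\lambda^{1/(2-\tau)}$.

**Lemma 2.1.** *If $t\ge0$, $A>0$ and $t^2\le A\lambda\omega(t)$, then $t\le\max\{1,A\}\rho(\lambda)$.*

*Proof.* If $t>\rho:=\rho(\lambda)$, then (2.2) gives $t^2\le A\lambda\omega(\rho)t/\rho=A\rho t$. □

**Lemma 2.2** ([15]). *If $a_k,b_k\ge0$, $a_{k+1}\le a_k+b_k$ and $\sum b_k<\infty$, then $\{a_k\}$ converges.*

### 2.2. The Bregman distance

**Assumption 2.1.** The function $\psi:\mathscr H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and is Gâteaux differentiable on $U:=\operatorname{int}\operatorname{Dom}(\psi)$. Moreover:

- (A1) $C\subset\operatorname{Dom}(\psi)$, $C\cap U\neq\emptyset$, and $\partial\psi(x)=\emptyset$ for $x\in C\setminus U$.
- (A2) $\psi$ is strongly convex on $C$ with modulus $\beta>0$.

Condition (A1) holds if $C\subset U$, as is assumed in [1]. Assumption 2.1 also admits the entropy $\sum x_i\log x_i$ on a full simplex, including its boundary.

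The Bregman distance is

$$d(y,x)=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle,\quad y\in C,\ x\in C\cap U.$$

For $y\in C$ and $a,b\in C\cap U$, it satisfies the three point identity

$$\langle\nabla\psi(a)-\nabla\psi(b),y-b\rangle=d(y,b)+d(b,a)-d(y,a).\tag{2.3}$$

By (A2), we also have

$$d(y,a)\ge\tfrac\beta2\|y-a\|^2,\qquad\langle\nabla\psi(a)-\nabla\psi(b),a-b\rangle\ge\beta\|a-b\|^2.\tag{2.4}$$

We call $\psi$ *quadratic* if $\psi(x)=\frac12\langle Mx,x\rangle$ for a bounded self-adjoint operator $M$. This covers the Euclidean and Mahalanobis distances.

**Lemma 2.3.** *Let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous, and let $\xi\in\mathscr H$. Then $\varphi+\psi-\langle\xi,\cdot\rangle$ has a unique minimizer $b$ on $C$. It lies in $U$, and*

$$\langle\xi-\nabla\psi(b),y-b\rangle\le\varphi(y)-\varphi(b),\quad\forall y\in C.$$

*Proof.* Extend $\varphi$ by $+\infty$. The objective is proper, lower semicontinuous and strongly convex, so it has a unique minimizer $b$. Since $\psi$ is continuous at a point of $C$, the Moreau–Rockafellar sum rule (see [16]) gives $\xi\in\partial\varphi(b)+\partial\psi(b)$. By (A1), $b\in U$. Thus $\xi-\nabla\psi(b)\in\partial\varphi(b)$. □

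## 3. The Iterative Algorithm and its Convergence Analysis

Let $f=f_1+\dots+f_m$ with $f_i:C\times C\to\mathbb R$. Assumption 2.1 and the following assumption are in force throughout this section.

**Assumption 3.1.**

- (B1) $f(\cdot,y)$ is concave and upper semicontinuous for each $y\in C$.
- (B2) $f_i(x,\cdot)$ is convex and lower semicontinuous, and $f_i(x,x)=0$, for each $i$ and each $x\in C$.
- (B3) $S\neq\emptyset$.
- (B4) There are $L>0$ and a modulus $\omega$ such that, for all $x,x',y\in C$ and $i\ge2$,
$$|f_1(x,y)|\le L\omega(\|x-y\|),\qquad|f_i(x,y)-f_i(x',y)|\le L\omega(\|x-x'\|).$$

Taking $x'=y$ shows that $|f_i(x,y)|\le L\omega(\|x-y\|)$ for every $i$.

In [1], $m=2$, $f_1$ is $\tau_1$-Hölder continuous in one of its arguments, and $f_2$ is $\tau_2$-Hölder continuous in the first. Then (B4) holds with $\omega(t)=t^{\tau_1}+t^{\tau_2}$. We do not assume pseudomonotonicity, because the consequence of it that we need is automatic.

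**Proposition 3.1.**

(a) *$S$ is closed and convex, and $f(x,p)\le0$ for all $x\in C$ and $p\in S$.*

(b) *If $\{v^k\}\subset C$ and $\liminf_kf(v^k,y)\ge0$ for all $y\in C$, then every weak cluster point of $\{v^k\}$ lies in $S$.*

*Proof.* By (B1), the upper level sets of $f(\cdot,y)$ are closed and convex, hence weakly closed. This gives (b) and the first claim in (a).

For $t\in(0,1)$, put $y_t=(1-t)p+tx$. Then
$$0=f(y_t,y_t)\ge(1-t)f(p,y_t)+tf(x,y_t)\ge tf(x,y_t).$$
So $f(x,y_t)\le0$, and lower semicontinuity gives $f(x,p)\le0$ as $t\downarrow0$. □

---

**Algorithm 1** (Sequential splitting with an optional anchor)

**Step 0:** Choose $x^0\in C\cap U$, $\{\lambda_k\}\subset(0,1]$ and $\{\varepsilon_k\}\subset[0,1)$. Put $\alpha_k=\lambda_k\varepsilon_k$, and start with $k=0$.

**Step 1:** Compute
$$y^{k,0}=u^k:=\operatorname*{argmin}_{y\in C}\{(1-\alpha_k)d(y,x^k)+\alpha_kd(y,x^0)\},\tag{3.1}$$
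$$y^{k,i}:=\operatorname*{argmin}_{y\in C}\{\lambda_kf_i(y^{k,i-1},y)+d(y,y^{k,i-1})\},\quad i=1,\dots,m.\tag{3.2}$$
Set $x^{k+1}=y^{k,m}$, $\Lambda_k=\sum_{n=0}^k\lambda_n$ and $z^k=\Lambda_k^{-1}\sum_{n=0}^k\lambda_nx^n$.

**Step 2:** Increase $k$ by one and return to Step 1.

---

By Lemma 2.3, the algorithm is well defined and its iterates lie in $C\cap U$. If $\varepsilon_k\equiv0$, then $u^k=x^k$. For $m=2$ we then recover [1, Algorithm 1], up to a factor $2$ in $\psi$ and the inclusion of $x^0$ in the average. Neither difference affects convergence.

We consider two alternative conditions on the steps:

- **(C1)** $C$ has nonempty relative interior, $\{\lambda_k\}$ is nonincreasing, and $\sum_k\lambda_k\omega(\lambda_k)<\infty$.
- **(C2)** $\sum_k\rho(\lambda_k)^2<\infty$.

For $\omega(t)=t^{\tau_1}+t^{\tau_2}$ and $\tau=\min\{\tau_1,\tau_2\}$, these series are comparable with $\sum\lambda_k^{1+\tau}$ and $\sum\lambda_k^{2/(2-\tau)}$, respectively.

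We write
$$h(y)=d(y,x^0),\qquad\sigma_k=\sum_{i=1}^m\|y^{k,i}-y^{k,i-1}\|,\qquad e_k=2mL\lambda_k\omega(\sigma_k).$$
Parts (S1) and (S2) of the next lemma adapt the estimates of [1, 6]. Part (S3) is the source of the new exponent.

**Lemma 3.1.** *The following statements hold for every $k$, with constants independent of $k$ and of the parameter sequences.*

(S1) *For all $y\in C$,*
$$d(y,u^k)+\alpha_kh(u^k)\le(1-\alpha_k)d(y,x^k)+\alpha_kh(y),\tag{3.3}$$
$$d(y,x^{k+1})\le d(y,u^k)+\lambda_kf(u^k,y)+e_k.\tag{3.4}$$

(S2) *With $A=m\max\{1,L/\beta\}$, we have $\sigma_k\le A\rho(\lambda_k)$ and $e_k\le2mLA\rho(\lambda_k)^2$.*

(S3) *Suppose that (2.1) holds, and put $\mu_k=2mL\omega(\lambda_k)/(r\beta)$ and $\gamma_k=\lambda_k\omega(\lambda_k)$. Then there are $K_1,K_2>0$ such that*
$$r\beta\sigma_k\le d(c,u^k)-d(c,x^{k+1})+K_1\lambda_k(1+\|u^k-c\|),\tag{3.5}$$
$$e_k\le\mu_k\big(d(c,u^k)-d(c,x^{k+1})\big)+K_2\gamma_k(1+\|u^k-c\|).\tag{3.6}$$

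*Proof.* (S1) Apply Lemma 2.3 with $\varphi=0$ and $\xi=(1-\alpha_k)\nabla\psi(x^k)+\alpha_k\nabla\psi(x^0)$. Use (2.3) once with $a=x^k$ and once with $a=x^0$. Dropping the nonnegative term $(1-\alpha_k)d(u^k,x^k)$ gives (3.3).

Next, fix $i$ and write $a=y^{k,i-1}$, $b=y^{k,i}$. Lemma 2.3 gives
$$\langle\nabla\psi(a)-\nabla\psi(b),y-b\rangle\le\lambda_k\big(f_i(a,y)-f_i(a,b)\big),\quad\forall y\in C.\tag{3.7}$$
Both $\|a-b\|$ and $\|a-u^k\|$ are at most $\sigma_k$, and $a=u^k$ when $i=1$. By (2.3) and (B4),
$$d(y,b)-d(y,a)\le\lambda_kf_i(u^k,y)+2L\lambda_k\omega(\sigma_k).$$
Summing over $i$ proves (3.4).

(S2) Taking $y=a$ in (3.7) and using (2.4), we get $\beta\|a-b\|^2\le L\lambda_k\omega(\|a-b\|)$. Lemma 2.1 now gives the bound on $\sigma_k$. By (2.2),
$$\lambda_k\omega(\sigma_k)\le A\lambda_k\omega(\rho(\lambda_k))=A\rho(\lambda_k)^2.$$

(S3) If $a\ne b$, then $y=c+r(a-b)/\|a-b\|$ lies in $C$. Insert this point into (3.7). By (2.3) and (2.4), the left side is at least $d(c,b)-d(c,a)+r\beta\|a-b\|$. Since $\|y-a\|\le\|u^k-c\|+\sigma_k+r$, we obtain
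$$r\beta\|a-b\|\le d(c,a)-d(c,b)+L\lambda_k\big(\omega(\|u^k-c\|+\sigma_k+r)+\omega(\sigma_k)\big).$$
This also holds when $a=b$. Sum over $i$, and use $\omega(t)\le\omega(1)(1+t)$ and $\sigma_k\le A\rho(1)$. This proves (3.5).

Finally, (2.2) with $s=\lambda_k$ gives
$$e_k\le2mL\omega(\lambda_k)(\lambda_k+\sigma_k)=2mL\gamma_k+\mu_kr\beta\sigma_k.$$
Together with (3.5), this yields (3.6). □

**Lemma 3.2.** *If (C1) or (C2) holds, then $E:=\sum_ke_k<\infty$, and $\{x^k\}$ and $\{u^k\}$ are bounded.*

*Proof.* Fix $p\in S$. Under (C2), the finiteness of $E$ follows from (S2). Steps 1 and 2 treat (C1).

STEP 1. *The sequence $\{u^k\}$ is bounded.* Put
$$V_k=d(p,x^k)+\mu_kd(c,x^k),\qquad V_k'=d(p,u^k)+\mu_kd(c,u^k).$$
The sequence $\{\mu_k\}$ is nonincreasing. Hence (3.3), at $y=p$ and $y=c$, gives
$$V_k'\le(1-\alpha_k)V_k+\alpha_kV_0\le\max\{V_k,V_0\}.$$
By (2.4), $\|u^k-c\|\le\|p-c\|+\frac12+V_k'/\beta$. Combining (3.4) at $y=p$ with Proposition 3.1(a) and (3.6), we find a constant $K_3$ such that
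$$V_{k+1}\le d(p,x^{k+1})+\mu_kd(c,x^{k+1})\le V_k'+K_3\gamma_k(1+V_k').$$
Therefore $B_k:=1+\max\{V_k,V_0\}$ satisfies $B_{k+1}\le(1+K_3\gamma_k)B_k$. Since $\sum\gamma_k<\infty$, the sequences $\{B_k\}$, $\{V'_k\}$ and $\{u^k\}$ are bounded.

STEP 2. *The errors are summable.* By (3.3), $d(c,u^k)\le d(c,x^k)+\lambda_kh(c)$. Also, $\mu_k\lambda_k$ is a constant multiple of $\gamma_k$. So (3.6) and Step 1 give a constant $K_4$ with
$$e_k\le\mu_kd(c,x^k)-\mu_{k+1}d(c,x^{k+1})+K_4\gamma_k.$$
Summation yields $E\le\mu_0h(c)+K_4\sum\gamma_k<\infty$.

STEP 3. *Boundedness in both cases.* By (3.3) and (3.4),
$$d(p,u^k)\le\max\{d(p,x^k),h(p)\},\qquad d(p,x^{k+1})\le d(p,u^k)+e_k.$$
By induction, $d(p,x^k)$ and $d(p,u^k)$ are at most $h(p)+\sum_{n<k}e_n$. Now apply (2.4). □

Our main theorem concerns the algorithm without an anchor.

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1 hold. Let $\varepsilon_k\equiv0$ and $\sum\lambda_k=\infty$, and suppose that (C1) or (C2) holds. Then:*

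(i) *$\{d(p,x^k)\}$ converges for every $p\in S$, and there is $E<\infty$ such that*
$$f(z^k,y)\ge-\frac{d(y,x^0)+E}{\Lambda_k},\quad\forall y\in C,\ k\ge0;$$

(ii) *$\{z^k\}$ is bounded, and all its weak cluster points solve (1.1);*

(iii) *if $\psi$ is quadratic or $S$ is a singleton, then $\{z^k\}$ converges weakly to a solution of (1.1).*

*Proof.* (i) Here $u^k=x^k$, and $E=\sum e_k$ is finite by Lemma 3.2. For $p\in S$, (3.4) gives $d(p,x^{k+1})\le d(p,x^k)+e_k$, so Lemma 2.2 applies. Summing (3.4) and using the concavity of $f(\cdot,y)$, we get
$$\Lambda_kf(z^k,y)\ge\sum_{n=0}^k\lambda_nf(x^n,y)\ge-h(y)-\sum_{n=0}^ke_n.\tag{3.8}$$

(ii) This follows from Lemma 3.2, part (i) and Proposition 3.1(b).

(iii) If $S$ is a singleton, (ii) suffices. Otherwise, let $\psi(x)=\frac12\langle Mx,x\rangle$, and let $p,q\in S$ be weak cluster points of $\{z^k\}$. By (i), the sequence
$$d(p,x^k)-d(q,x^k)=\psi(p)-\psi(q)-\langle x^k,M(p-q)\rangle$$
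converges. Since $\Lambda_k\to\infty$, the averages $\langle z^k,M(p-q)\rangle$ converge too. Evaluating their limit along the two subsequences gives $\langle p-q,M(p-q)\rangle=0$. By (2.4), $p=q$. □

To state a rate, define $\operatorname{Gap}(z)=\sup_{y\in C}(-f(z,y))$. This function is nonnegative and vanishes exactly on $S$.

**Corollary 3.1.** *Let $\omega(t)=t^\tau$ with $\tau\in(0,1]$, and let $\varepsilon_k\equiv0$. Suppose that $C$ has nonempty relative interior and that $\sup_{y\in C}d(y,x^0)<\infty$. If $\lambda_0=\dots=\lambda_N=(N+1)^{-1/(1+\tau)}$, then*
$$\operatorname{Gap}(z^N)\le K(N+1)^{-\frac\tau{1+\tau}},$$
*where $K$ does not depend on $N$.*

*Proof.* By (2.4), $C$ is bounded. We have $\sum_{k\le N}\gamma_k=1$ and $\Lambda_N=(N+1)^{\tau/(1+\tau)}$. Summing (3.6) gives
$$\sum_{k\le N}e_k\le\frac{2mL}{r\beta}h(c)+K_2(1+\operatorname{diam}C).$$
The claim follows from (3.8), which is valid for any steps. □

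The restriction in Theorem 3.1(iii) cannot simply be deleted; see Example 4.1. The anchor removes it and gives a stronger conclusion.

**Theorem 3.2.** *Let Assumptions 2.1 and 3.1 hold. Let $\{\varepsilon_k\}$ be nonincreasing, with $\varepsilon_k\to0$ and $\sum\lambda_k\varepsilon_k=\infty$. Suppose that (C1) or (C2) holds, or that*

- **(C3)** $\omega(\rho(\lambda_k))/\varepsilon_k\to0$.

*Let $p$ be the minimizer of $d(\cdot,x^0)$ on $S$. Then $d(p,x^k)\to0$, and hence $x^k\to p$ strongly.*

*Proof.* The point $p$ exists and is unique by Proposition 3.1(a) and (A2).

STEP 1. *A weighted inequality.* By (3.3) and (3.4), for $y\in C$,
$$d(y,x^{k+1})+\alpha_kh(u^k)\le(1-\alpha_k)d(y,x^k)+\alpha_kh(y)+\lambda_kf(u^k,y)+e_k.\tag{3.9}$$
Define
$$W_0=1,\qquad W_{k+1}=\frac{W_k}{1-\alpha_k},\qquad w_k=W_{k+1}\lambda_k,\qquad R_N=\sum_{k\le N}W_{k+1}e_k.$$
Then $W_{k+1}-W_k=w_k\varepsilon_k$, and $W_k\to\infty$ because $\sum\alpha_k=\infty$. Multiplying (3.9) by $W_{k+1}$ and summing, we obtain
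$$W_{N+1}d(y,x^{N+1})+\sum_{k\le N}w_k\varepsilon_kh(u^k)\le W_{N+1}h(y)+\sum_{k\le N}w_kf(u^k,y)+R_N.\tag{3.10}$$

STEP 2. *The sequence $\{u^k\}$ is bounded, and $R_N=o(W_{N+1})$.* Under (C1) or (C2), this follows from Lemma 3.2 and dominated convergence for series.

Under (C3), (S2) gives $e_k=o(\alpha_k)$. Thus $W_{k+1}e_k=o(W_{k+1}-W_k)$, and so $R_N=o(W_{N+1})$. Induction in (3.9) gives $d(p,x^k)\le h(p)+\sup_ne_n/\alpha_n$. By (3.3), the same bound holds for $d(p,u^k)$.

STEP 3. *Auxiliary averages approach $S$.* Put $T_N=\sum_{k\le N}w_k$ and $\bar u^N=T_N^{-1}\sum_{k\le N}w_ku^k$. Since $T_N\to\infty$ and $\varepsilon_k\to0$,
$$W_{N+1}=1+\sum_{k\le N}w_k\varepsilon_k=o(T_N).$$
The left side of (3.10) is nonnegative. By concavity, for every $y\in C$,
$$f(\bar u^N,y)\ge-\frac{W_{N+1}h(y)+R_N}{T_N}\longrightarrow0.$$
So all weak cluster points of the bounded sequence $\{\bar u^N\}$ lie in $S$. As $h$ is weakly lower semicontinuous, $\liminf_Nh(\bar u^N)\ge h(p)$.

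STEP 4. *Convergence of the iterates.* Fix $\delta>0$ and put $G_N=\sum_{k\le N}w_k(h(u^k)-h(p)+\delta)$. By Step 3 and the convexity of $h$, we have $G_N\ge0$ for large $N$. Since $\{\varepsilon_k\}$ is nonincreasing, summation by parts gives a constant $K_\delta$ such that, for large $N$,
$$\sum_{k\le N}w_k\varepsilon_k(h(u^k)-h(p)+\delta)=\varepsilon_NG_N+\sum_{n<N}(\varepsilon_n-\varepsilon_{n+1})G_n\ge-K_\delta.$$
Insert this into (3.10) with $y=p$. Using $f(u^k,p)\le0$ and $\sum_{k\le N}w_k\varepsilon_k=W_{N+1}-1$, we find
$$W_{N+1}d(p,x^{N+1})\le\delta W_{N+1}+h(p)+K_\delta+R_N.$$
Hence $\limsup_Nd(p,x^N)\le\delta$. Since $\delta$ was arbitrary, (2.4) completes the proof. □

**Remark 3.1.** Every sequence $\lambda_k\to0$ with $\sum\lambda_k=\infty$ is admissible in Theorem 3.2 for a suitable anchor. Indeed, $\sum\lambda_k/\Lambda_k=\infty$ by the Abel–Dini theorem, so one may take
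$$\varepsilon_k=\min\Big\{\tfrac12,\ \Lambda_k^{-1}+\sup_{j\ge k}\omega(\rho(\lambda_j))^{1/2}\Big\}.$$

## 4. Examples

In this section, $m=2$ and $\varepsilon_k\equiv0$. We denote by $\Pi$ the projection of $\mathbb R$ onto $[-1,1]$. We first show that the series in (C1) and (C2) are the right ones for every modulus.

**Theorem 4.1.** *Let $\omega$ be a modulus and $\psi=\frac12\|\cdot\|^2$. Let $\{\lambda_k\}\subset(0,1]$ satisfy $\lambda_k\to0$ and $\sum\lambda_k=\infty$.*

(a) *If $\sum\lambda_k\omega(\lambda_k)=\infty$, there are a problem on $[0,1]\times[-1,1]$ satisfying Assumption 3.1 and a starting point for which $\{z^k\}$ diverges.*

(b) *If $\sum\rho(\lambda_k)^2=\infty$, there are such a problem on a compact convex subset of a Hilbert space and a starting point for which $\{z^k\}$ does not converge weakly.*

*Proof.* STEP 1. *A common construction.* Let $D$ be a compact convex subset of a Hilbert space with $0\in D$. Let $\ell:D\to\mathbb R$ be affine and let $\theta:D\to[0,\infty)$. Suppose that both vanish at $0$ and have a multiple of $\omega$ as a modulus of continuity. Put
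$$v^k=\operatorname*{argmin}_{v\in D}\{-\lambda_k\ell(v)+\tfrac12\|v\|^2\},\qquad\theta_k=\theta(v^k).$$
Assume that
$$\operatorname*{argmin}_{v\in D}\{\lambda_k\ell(v)+\tfrac12\|v-v^k\|^2\}=0,\qquad0<\theta_k\to0,\qquad\sum_k\lambda_k\theta_k=\infty.\tag{4.1}$$

Let $C=D\times[-1,1]$ and $b_0=\max_D\theta$. Given a Lipschitz function $G:[0,b_0]\to\mathbb R$ with $G(0)=0$, define, for $x=(u,t)$ and $y=(v,s)$,
$$f_2(x,y)=\ell(v)-\ell(u)-G(\theta(u))(s-t),\qquad f_1=-f_2.$$
Then $f\equiv0$, and (B1)–(B3) hold. Condition (B4) follows from the moduli of $\ell$ and $\theta$ and the inequality $q\le2\omega(q)/\omega(2)$ for $q\in[0,2]$.

Start at $x^0=(0,0)$. If $x^k=(0,t_k)$, then $y^{k,1}=(v^k,t_k)$. By (4.1), $x^{k+1}=(0,t_{k+1})$, where
$$t_{k+1}=\Pi\big(t_k+\lambda_kG(\theta_k)\big).\tag{4.2}$$

We now choose $G$. Given $b_j>0$, pick integers $k_j<l_j<n_j$, larger than all those chosen before, such that
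$$\theta_k\le b_j\ \ (k\ge k_j),\qquad\sum_{k_j\le k<l_j}\lambda_k\theta_k\ge2,\qquad\sum_{l_j\le k\le n_j}\lambda_k\ge\tfrac34\Lambda_{n_j}.$$
Put $a_j=\frac12\min\{\theta_k:k_j\le k\le n_j\}$ and $b_{j+1}=a_j/2$. Set $G(q)=(-1)^jq$ on $[a_j,b_j]$, interpolate affinely on $[b_{j+1},a_j]$, and put $G(0)=0$. This function is $3$-Lipschitz.

By (4.2), $t_k=(-1)^j$ for $l_j\le k\le n_j$, whatever the value of $t_{k_j}$. The last coordinate of $z^{n_j}$ is therefore at least $\frac12$ for even $j$ and at most $-\frac12$ for odd $j$. So $\{z^k\}$ has no weak limit.

STEP 2. *Proof of (a).* Take $D=[0,1]$, $\ell(v)=v$ and $\theta=\omega$. Then $v^k=\lambda_k$ and $\theta_k=\omega(\lambda_k)$, and (4.1) holds.

STEP 3. *Proof of (b).* Put $g(t)=\omega(t)/t$, so that $\rho(\lambda)=\lambda g(\rho(\lambda))$. If $g$ is bounded, then $\rho(\lambda)=O(\lambda)$ and $\rho(\lambda)^2=O(\lambda\omega(\lambda))$, so (a) applies.

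Otherwise, let $q_0=\rho(1)$ and choose $q_j\downarrow0$ with $g_j:=g(q_j)=2^jg(q_0)$. Define
$$D=\Big\{v\in\ell^2:\ v_j\ge0\text{ for all }j,\ \sum_{j\ge0}\frac{v_j}{q_j}\le1\Big\},\qquad\ell(v)=\theta(v)=\sum_{j\ge0}g_jv_j.$$
The set $D$ is closed and convex. It is compact because $\sum_{j\ge J}v_j\le q_J$ on $D$. Moreover, $0\le\ell\le\omega(q_0)$ on $D$.

Let $u,v\in D$ and $\delta=\|u-v\|>0$. Splitting the sum at $q_j=\delta$, we get
$$|\ell(u)-\ell(v)|\le\omega(\delta)\sum_{q_j\le\delta}\frac{u_j+v_j}{q_j}+\delta\sum_{q_j>\delta}g_j\le2\omega(\delta)+2\delta g(\delta)=4\omega(\delta).$$

It remains to check (4.1). We have $v^k_j\le\lambda_kg_j$ for all $j$. Otherwise, lowering that coordinate to $\lambda_kg_j$ would keep the point in $D$ and decrease the objective defining $v^k$. Consequently, for $v\in D$,
$$\lambda_k\ell(v)+\tfrac12\|v-v^k\|^2-\tfrac12\|v^k\|^2=\sum_j(\lambda_kg_j-v_j^k)v_j+\tfrac12\|v\|^2\ge\tfrac12\|v\|^2.$$
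This proves the first condition in (4.1). Comparing $v^k$ with $0$ gives $\frac12\|v^k\|^2\le\lambda_k\omega(q_0)$, so $\theta_k\to0$.

Finally, write $\rho=\rho(\lambda_k)$ and choose $j$ with $q_{j+1}<\rho\le q_j$. Then $g(\rho)\le2g_j$, so $\lambda_kg_j\ge\rho/2$. Compare $v^k$ with the point of $D$ whose only nonzero coordinate is the $j$th, equal to $\rho/2$. This gives
$$\lambda_k\theta_k\ge\lambda_k\ell(v^k)-\tfrac12\|v^k\|^2\ge\frac{\rho^2}4-\frac{\rho^2}8=\frac{\rho(\lambda_k)^2}8.$$
Thus $\theta_k>0$ and $\sum\lambda_k\theta_k=\infty$. □

In particular, let $\tau<1$ and $\lambda_k=(k+1)^{-a}$ with $\frac1{1+\tau}<a\le1-\frac\tau2$. Under Assumption 3.1 with $\omega(t)=t^\tau$, the averages of (1.2) converge for every finite-dimensional problem, but not for every problem in $\ell^2$. So the interior condition in (C1) cannot be dropped.

A similar planar problem shows that the order in Corollary 3.1 is exact.

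**Proposition 4.1.** *Let $\psi=\frac12\|\cdot\|^2$, $\omega(t)=t^\tau$ with $\tau\in(0,1]$, and $1\ge\lambda_0\ge\dots\ge\lambda_N>0$. There is a problem on $[0,1]\times[-1,1]$, satisfying Assumption 3.1 with $L=7$, such that the run from $x^0=0$ has*
$$\operatorname{Gap}(z^N)\ge\tfrac14(N+1)^{-\frac\tau{1+\tau}}.$$

*Proof.* For $\delta\in(0,1]$, $x=(u,t)$ and $y=(v,s)$, put
$$f_2(x,y)=v-u-u^\tau(s-t),\qquad f_1(x,y)=\delta(s-t)-f_2(x,y).$$
Then $|f_2(x,y)-f_2(x',y)|\le5\|x-x'\|^\tau$, and Assumption 3.1 holds with $L=7$. As above, $x^k=(0,t_k)$, now with
$$t_{k+1}=\Pi\big(\Pi(t_k-\lambda_k\delta)+\lambda_k^{1+\tau}\big).$$
If $\bar t$ is the last coordinate of $z^N$, then $\operatorname{Gap}(z^N)=\delta(1+\bar t)$. Put $Q=(N+1)^{\tau/(1+\tau)}$. It suffices to choose $\delta\ge1/(2Q)$ so that $\bar t\ge-\frac12$.

If $\Lambda_N\le Q$, take $\delta=1/(2Q)$. Since $t_{k+1}\ge t_k-\lambda_k\delta$, we have $t_k\ge-\frac12$ for all $k\le N$.

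If $\Lambda_N>Q$, let $j$ be the least index with $\Lambda_j\ge\Lambda_N/2$, and take $\delta=\lambda_j^\tau$. Then
$$(N+1)\lambda_j\ge\sum_{k=j}^N\lambda_k>Q/2,$$
which gives $\delta\ge1/(2Q)$. For $k\le j$, we have $\lambda_k^\tau\ge\delta$, so $t_k\ge0$ by induction. These indices carry at least half of the total weight, and hence $\bar t\ge-\frac12$. □

Our last example explains the restriction in Theorem 3.1(iii). It satisfies all the hypotheses of [1, Theorem 3.1], with $\tau=1$.

**Example 4.1.** Identify $\mathbb R^5$ with $\mathbb C^2\times\mathbb R$. For a parameter $\kappa\in(0,1]$, put
$$\lambda_k=(k+2)^{-2/3},\qquad\nu_k=1+\kappa(k+2)^{-1/3},$$
$$\xi_0=\eta_0=1,\qquad\xi_{k+1}=(1+i\lambda_k)\xi_k,\qquad\eta_{k+1}=(1+i\lambda_k\nu_k)\eta_k.$$
Then $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$. Both $|\xi_k|^2$ and $|\eta_k|^2$ are at most $R:=\exp(4\sum\lambda_k^2)$.

*The Bregman function.* We have $|\eta_{k+1}|^2-|\eta_k|^2\ge\lambda_k^2$ and $|\nu_{k+1}-\nu_k|\le\kappa\lambda_k^2$. Affine interpolation therefore gives a $\kappa$-Lipschitz function $\nu:[0,\infty)\to[1,1+\kappa]$ with $\nu(|\eta_k|^2)=\nu_k$ and $\nu=1$ on $[R,\infty)$.

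Fix a smooth compactly supported function $\chi$, independent of $\kappa$, that equals $s\operatorname{Re}(\eta\bar\xi)$ whenever $|\xi|^2+|\eta|^2+s^2\le2R+1$. Define
$$\Phi(\xi,\eta,s)=\tfrac12|\xi|^2+\tfrac12\int_0^{|\eta|^2}\nu(q)\,dq+\tfrac12s^2+\kappa\chi(\xi,\eta,s).$$
The map $\nabla\Phi-\mathrm{Id}$ is Lipschitz with constant at most $\kappa(1+2R+\operatorname{Lip}\nabla\chi)$. Choose $\kappa$ so that this constant is at most $\frac12$. Then $\Phi$ is strongly convex with a Lipschitz gradient. The same is true of its conjugate $\psi:=\Phi^*$, and $\nabla\psi=(\nabla\Phi)^{-1}$. Thus $\psi$ and its positive multiples satisfy [1, Assumption 2.1].

*The problem.* Put
$$x^k=\nabla\Phi(\xi_k,\eta_k,0)=\big(\xi_k,\ \nu_k\eta_k,\ \kappa\operatorname{Re}(\eta_k\bar\xi_k)\big).$$
Let $C$ be a closed ball centered at $0$ that contains all these points. With $J(a,b,t)=(ia,ib,0)$, take
$$f_1(x,y)=-\langle Jx,y\rangle,\qquad f_2=0.$$
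The bifunction $f$ is bilinear, monotone and Lipschitz on $C\times C$. It vanishes on the diagonal, and $0\in S$. Since
$$\nabla\psi(x^{k+1})=\nabla\psi(x^k)+\lambda_kJx^k,$$
the sequence $\{x^k\}$ is the one generated by Algorithm 1.

*Divergence.* We have
$$\eta_k\bar\xi_k=\prod_{n<k}\Big(1+\frac{i\kappa}{n+2}+\nu_n\lambda_n^2\Big).$$
The $n$th factor is nonzero and equals $\big(\frac{n+3}{n+2}\big)^{i\kappa}(1+O(n^{-4/3}))$. Hence $\eta_k\bar\xi_k=(B+o(1))k^{i\kappa}$ for some $B\neq0$. Comparison with integrals gives
$$\frac1{\Lambda_k}\sum_{n=1}^k\lambda_nn^{i\kappa}=\frac{k^{i\kappa}}{1+3i\kappa}+o(1).$$
So the last coordinate of $z^k$ is
$$\kappa\operatorname{Re}\frac{Bk^{i\kappa}}{1+3i\kappa}+o(1).$$
Every point of the unit circle is a cluster point of $\{k^{i\kappa}\}$. Therefore $\{z^k\}$ does not converge. By Theorem 3.2, the anchored iterates for the same problem and the same steps converge to a solution.

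## References

[1] Q. H. Ansari, M. S. Raju, F. Babu, Sequential splitting algorithms with Bregman distance for solving equilibrium problems, J. Nonlinear Var. Anal. 9 (2025), 599-616.

[2] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Stud. 63 (1994), 123-145.

[3] A. Moudafi, On the convergence of splitting proximal methods for equilibrium problems in Hilbert spaces, J. Math. Anal. Appl. 359 (2009), 508-513.

[4] P. K. Anh, T. N. Hai, Splitting extragradient-like algorithms for strongly pseudomonotone equilibrium problems, Numer. Algorithms 76 (2017), 67-91.

[5] Q. H. Ansari, M. S. Raju, Splitting extragradient-like algorithms with Bregman distance for solving equilibrium problems, J. Nonlinear Convex Anal. 26 (2025), 325-347.

[6] T. N. Hai, N. T. Vinh, Two new splitting algorithms for equilibrium problems, Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat. RACSAM 111 (2017), 1051-1069.

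[7] L. D. Muu, P. M. Duc, X. T. Le, Splitting gradient algorithms for solving monotone equilibrium problems, arXiv:1804.10372 (2018).

[8] P. M. Duc, X. T. Le, A splitting subgradient algorithm for solving equilibrium problems involving the sum of two bifunctions and application to Cournot-Nash model, RAIRO Oper. Res. 55 (2021), S1395-S1410.

[9] H. Brézis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, Amsterdam, 1973.

[10] G. B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, J. Math. Anal. Appl. 72 (1979), 383-390.

[11] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957-961.

[12] R. E. Bruck, A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space, J. Math. Anal. Appl. 48 (1974), 114-126.

[13] R. Cominetti, J. Peypouquet, S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, J. Differential Equations 245 (2008), 3753-3763.

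[14] M. Amini, F. Yousefian, An iterative regularized mirror descent method for ill-posed nondifferentiable stochastic optimization, arXiv:1901.09506 (2019).

[15] K.-K. Tan, H. K. Xu, Approximating fixed points of nonexpansive mappings by the Ishikawa iteration process, J. Math. Anal. Appl. 178 (1993), 301-308.

[16] H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.
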